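# Randomized Submodular Function Minimization with Nearly Quadratically Many Operations and Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm that finds, with high probability, an exact minimizer of a real-valued submodular function on $n$ elements. It uses $\tilde O(n^2)$ function evaluations, $\tilde O(n^2)$ further operations, and memory for $\tilde O(n)$ numbers, whatever the function values are. We assume exact real arithmetic, and sets are passed to the oracle as prefixes of a list. The best previous algorithm, due to Ene and Nguyen (2026), takes $\tilde O(n^3)$ further operations.

*Keywords:* Submodular function minimization, base polyhedra, rescaling, graph Laplacians

## 1. Introduction

The first combinatorial polynomial algorithms for submodular function minimization (SFM) [15, 21] have been followed by a series of geometric ones. Fujishige [12] derived a weakly polynomial algorithm from Chubanov's rescaling method [7], and Dadush, Végh, and Zambelli [8] gave other rescaling algorithms. Write EO for the time of one function evaluation. The cutting plane method of Lee, Sidford, and Wong [19] takes $O(n^2\log(nM)\,\mathrm{EO}+n^3\log^{O(1)}(nM))$ time for integer values bounded by $M$. For arbitrary values the bound was $\tilde O(n^3\mathrm{EO}+n^4)$ [19, 8, 16], until Ene and Nguyen [9] obtained a randomized algorithm running in $O(n^2\log n\,\mathrm{EO}+n^3\log^{O(1)}n)$ time in exact real arithmetic. All these geometric methods maintain a dense matrix of order $n$.

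We show that a sparse graph can replace the matrix. The resulting Monte Carlo algorithm runs in
$$\tilde O(n^2\,\mathrm{EO}+n^2)$$
time and stores $\tilde O(n)$ real numbers (Theorem 11). Compared with [9], the second term is smaller by a factor of nearly $n$, while the number of evaluations is larger by a polylogarithmic factor. We use exact real arithmetic and the oracle convention of [6], in which a queried set is a prefix of a list kept by the algorithm. The bounds on evaluations and memory do not depend on this convention.

The algorithm makes $\tilde O(n)$ iterations, each of which solves a few Laplacian systems and adds at most one edge. The main point is Lemma 9. It lets us sample an edge from the exchange capacities of nearby extreme bases while controlling the probability that a minimizer separates its ends.

Several ingredients come from earlier work.

- Shifting the function by a varying constant is a form of the enlargement in [8, 12].
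- Implications between elements and their contraction are from [15], and continuing after a contraction without restarting is from [9].
- Discarding slack constraints goes back to cutting plane methods such as [1].
- Sampling from differences of greedy bases appears in [6, 2].
- Graphs were used in [3] to approximate base polyhedra of decomposable functions.

Other sources are named where they are used.

## 2. Definitions and Preliminaries

Let $f_0:2^{V_0}\to\mathbb R$ be submodular with $f_0(\emptyset)=0$. From now on $n$ is a power of two that is at least $|V_0|+2$ and exceeds a large absolute constant, and $\log$ has base two.

Arithmetic operations, comparisons, square roots, and draws of uniform, exponential, or Cauchy variables have unit cost. As in [6, Section 2.2], the oracle evaluates a specified prefix of a linked list of the elements. We pay for all changes to the list. With a balanced search tree, moving one element costs $O(\log n)$. We say that a computation has *cost* $\tilde O(n)$ if it uses $\tilde O(n)$ evaluations and operations. "With high probability" means with probability at least $1-n^{-c}$, for any prescribed constant $c$.

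We write $A\lesssim B$ if $A\le(\log n)^cB$ for an absolute constant $c$. There is one small parameter, $\lambda=(\log n)^{-c_0}$. **The constant $c_0$ is chosen last and sufficiently large; exponents hidden in $\lesssim$ never depend on it.** Those hidden in $\tilde O$ may. We may assume $\lambda\ge1/n$.

**The working function.** We add two elements $s,t$ to $V_0$. We keep an *incumbent* $Z\subseteq V_0$, initially empty, put $\alpha=-f_0(Z)$, and define
$$f(X)=f_0(X\cap V_0)+\alpha\,[s\in X]-(\alpha+f_0(V_0))\,[t\in X].$$
This function is submodular and vanishes on the empty set and the whole set. For the analysis, fix a minimizer of $f_0$ and let $X^*$ be its union with $\{s\}$. Whatever the incumbent is,
$$f(X^*)\le0. \tag{1}$$
Put $\operatorname{cut}(u,w)=1$ if $X^*$ contains exactly one of $u,w$, and $\operatorname{cut}(u,w)=0$ otherwise.

The algorithm merges elements into classes. Let $V$ be the current set of classes, and regard $f$ as a function on $2^V$. The classes of $s$ and $t$ keep these names. In Sections 3 and 4 we assume that $X^*$ is a union of classes.

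Denote unit vectors by $e_u$, and put $a(X)=\sum_{u\in X}a(u)$. For $y\in\mathbb R^V$, order $V$ by decreasing $y$, with a fixed rule for ties. The *greedy base* $g(y)$ has $u$-th coordinate $f(P+u)-f(P)$, where $P$ is the set of predecessors of $u$. The following facts are standard [11].

- We have $g(y)(X)\le f(X)$, with equality on prefixes of the order.
- The Lovász extension $\hat f(y)=\langle g(y),y\rangle$ is convex, has the subgradient $g(y)$ at $y$, and satisfies $\hat f(y\vee y')+\hat f(y\wedge y')\le\hat f(y)+\hat f(y')$.
- Since $f(V)=0$, the value $\hat f(y)$ is a nonnegative combination of the values of $f$ on the proper prefixes. It is unchanged by adding a constant to $y$.

We use four further known results.

**Proposition 1.**

(i) [22] *A Laplacian system on a connected weighted graph with $m$ edges can be solved to relative error $\varepsilon$ in the energy norm in expected time $m\log^{O(1)}m\cdot\log(1/\varepsilon)$.*

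(ii) [20, Lemmas 2.1 and 2.2] *Given a graph with positive edge lengths and $\rho>0$, one shortest path computation yields a random partition into clusters with centers. With high probability every vertex is within $O(\rho\log n)$ of its center. Each ball of radius $\rho$ lies in one cluster with probability at least $1/2$.*

(iii) [14] *With high probability, the median of $|\langle y,\omega\rangle|$ over $O(\log n)$ independent standard Cauchy vectors $\omega$ is within a factor of two of $\|y\|_1$.*

(iv) [10] *The mean of a nonnegative submodular set function over all subsets is at least a quarter of its maximum.*

## 3. Rescaling by a Sparse Graph

We maintain a vector $x\in\mathbb R^V$ and a multigraph on $V$ with edge lengths $\kappa_e$. Every original element is joined to $t$ by a permanent *ground edge* of length $1$. The other edges are called *live*. Their lengths are powers of two in $[n^{-3},1]$. A live edge may be *dropped*, and it is then called *dead*. Only $\tilde O(n)$ edges will ever be inserted.

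Let $D$ be the shortest path metric, so that $n^{-3}\le D(u,w)\le2$ for $u\ne w$. Lipschitz constants refer to $D$. Let $L$ be the Laplacian with weights $\kappa_e^{-2}$ and $L^+$ its pseudoinverse. Put
$$\|v\|_L^2=\sum_{e=\{u,w\}}\frac{(v(u)-v(w))^2}{\kappa_e^2},\qquad \|a\|^2=\langle a,L^+a\rangle\quad(a(V)=0).$$
These norms are dual to each other. Every $v$ is $\|v\|_L$-Lipschitz, and $\|v\|_L\le n^4$ for every sign vector $v$. Hence
$$\|e_u-e_w\|\le D(u,w),\qquad \|a\|_1\le n^4\|a\|. \tag{2}$$
Until the end of Section 5 we treat Laplacian systems as exactly solvable.

### 3.1. Random walks

We limit the number of edges by the entropy argument of the cut-matching game [18, 17].

For each length $\kappa$ we keep a chronological list of records. A record is either an inserted edge of length $\kappa$ or a *reset* of one element. Records refer to original elements, each class being represented by one of its members.

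A *walk from $u$* starts at $u$ and reads the list backward. On reading an edge that contains its position, it *meets* that edge and moves to a uniformly random end. It stops on reading a reset of its position, or when the list is exhausted. Let $W_u$ be the law of its final position. Let $\ell_u$ be the expected number of edges it meets, and $q_u$ the expected number of dead ones. The dependence on $\kappa$ is left implicit.

Appending an edge $\{u,w\}$ replaces $W_u,W_w$ by their mean, $q_u,q_w$ by their mean, and $\ell_u,\ell_w$ by their mean plus one. A reset of $u$ makes $W_u$ a point mass and $q_u=\ell_u=0$. Thus one pass through the list computes all $q_u$, or all $\langle W_u,\omega\rangle$ for a given $\omega$. We never store the $W_u$. Since averaging is doubly stochastic,
$$\sum_u\Pr[\text{the walk from }u\text{ meets }e]\le2\quad\text{for every edge }e. \tag{3}$$

Put $\operatorname{tv}_\kappa(u,w)=\frac12\|W_u-W_w\|_1$. An edge $\{u,w\}$ of length $\kappa$ will be inserted only when $\operatorname{tv}_\kappa(u,w)\ge1/32$. By Pinsker's inequality, the entropy of the mean of $W_u$ and $W_w$ then exceeds the mean of their entropies by at least $\frac12\operatorname{tv}_\kappa(u,w)^2\ge2^{-11}$. By induction,
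$$\ell_u\le2^{11}\operatorname{Ent}(W_u)\le\Lambda/32,\qquad\text{where }\Lambda=2^{16}\ln n.$$

**Lemma 2.** *Fix $\kappa$ and suppose that $q_u\le1/8$ for all $u$. For every $v\in\mathbb R^V$ there is $G_\kappa\ge0$ with $\sum_uG_\kappa(u)^2\lesssim\|v\|_L^2$ such that $\operatorname{tv}_\kappa(u,w)\le1/4$ implies*
$$D(u,w)\le\Lambda\kappa/2,\qquad |v(u)-v(w)|\le\kappa\,(G_\kappa(u)+G_\kappa(w)).$$

PROOF: Let $Q_u$ be the sum of the squared differences of $v$ over the live edges met by the walk from $u$. Call the walk *good* if it meets no dead edge, meets at most $\Lambda/4$ edges, and has $Q_u\le16\,\mathbb EQ_u$. By Markov's inequality it fails to be good with probability at most $\frac18+\frac18+\frac1{16}=\frac5{16}$.

Couple the walks from $u$ and $w$ so that they end together with probability at least $3/4$. With positive probability they end together and both are good. This gives the first inequality. By Cauchy–Schwarz it gives the second with $G_\kappa(u)^2=4\Lambda\,\mathbb EQ_u/\kappa^2$. The bound on $\sum_uG_\kappa(u)^2$ follows from (3). $\square$

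### 3.2. Covers and sparse Lipschitz vectors

For each power of two $\rho\in[n^{-9},2]$, take $O(\log n)$ partitions from Proposition 1(ii), and let $\mathcal C_\rho$ be the family of all their clusters, counted with multiplicity. For a fixed $R=O(\log n)$ we require the following, and we resample if it fails.

- Each $C\in\mathcal C_\rho$ lies within distance $R\rho$ of its center $o_C$.
- Each closed ball of radius $\rho$ lies in some $C\in\mathcal C_\rho$.

At the smallest scale the clusters are singletons. At scale $2$ we use the partition $\{V\}$. For $C\in\mathcal C_\rho$ put
$$\chi_C(u)=\min\{1,\ D(u,V\setminus C)/\rho\},$$
with $\chi_V\equiv1$. This vector has support $C$ and is $1/\rho$-Lipschitz. All these data are computed in $\tilde O(n)$ time.

Let $\Gamma$ be the least power of two with $\Gamma\ge2^{20}\Lambda R\ln n$. We call the graph *well linked* if
$$\operatorname{tv}_{\Gamma\rho}(u,o_C)\le1/8\quad\text{whenever }u\in C\in\mathcal C_\rho\text{ and }n^{-3}\le\Gamma\rho\le1. \tag{4}$$
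By Proposition 1(iii) we can estimate all these quantities within a factor of two in $\tilde O(n)$ time. Comparing the estimates with $1/16$, we either confirm (4) or find a pair $(u,o_C)$ with $\operatorname{tv}_{\Gamma\rho}(u,o_C)\ge1/32$. The answer is correct with high probability.

For $k\in\{1,2,4,\dots,n\}$ let $\mathcal T_k$ be the set of $k^{-1/2}$-Lipschitz vectors with at most $k$ nonzero coordinates. Put
$$\mathcal T=\operatorname{conv}\Big(\bigcup_k\mathcal T_k\Big)+\mathbb R\mathbf 1.$$
The next proof is the Lipschitz truncation used for Sobolev spaces on metric spaces [13].

**Lemma 3.** *There is a fixed $\Lambda_1$ with $2\le\Lambda_1\lesssim1$ such that the following holds. If all $q_u\le1/8$ and the graph is well linked, then $\|v\|_L\le1$ implies $v\in\Lambda_1\mathcal T$. In particular, $\|a\|\le\Lambda_1\max_{\psi\in\mathcal T}\langle a,\psi\rangle$.*

PROOF: Given $u\ne w$, take the scale $\rho\in[D(u,w),2D(u,w))$. Some cluster of $\mathcal C_\rho$ contains both elements. If $\Gamma\rho\le1$, then (4) lets us apply Lemma 2 with $\kappa=\Gamma\rho$. Otherwise $2\Gamma D(u,w)>1$, and we use the two ground edges. In both cases
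$$|v(u)-v(w)|\le D(u,w)\,(G(u)+G(w)),$$
where $G(u)=2\Gamma\big(|v(u)-v(t)|+\sum_\kappa G_\kappa(u)\big)$. We have $\sum_uG(u)^2\le A$ for a fixed $A\lesssim1$.

The set $U_k=\{u: G(u)^2>A/k\}$ has fewer than $k$ elements, and $v$ is $2\sqrt{A/k}$-Lipschitz outside it. Extend this restriction to a vector $v_k$ on $V$ with the same Lipschitz constant. Then $v_1=v$, and $v_k-v_{2k}$ is supported on $U_{2k}$. So each of the $O(\log n)$ terms of $v=v_n+\sum_{k<n}(v_k-v_{2k})$ lies in $6\sqrt A\,\mathcal T$. $\square$

### 3.3. Operations and potentials

Every iteration begins with Tidy below and makes at most one Move. During an iteration, $D$ and shortest paths refer to the graph just after Tidy.

- **Tidy.** Drop every live edge $e=\{u,w\}$ with $|x(u)-x(w)|>\kappa_e/8$. Then, in every list, reset each $u$ with $q_u>1/8$.
- **Move$(a)$**, for $\|a\|\le1/8$. Put $x\leftarrow x-L^+a$.
- **Erode$(u,w,\mu)$**, for $D(u,w)<1$ and $\mu D(u,w)\le1$. Drop each edge $e$ of a shortest $u$–$w$ path with probability $\mu\kappa_e$. The path contains no ground edge.
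- **Shortcut$(u,w,\kappa)$**, for $\operatorname{tv}_\kappa(u,w)\ge1/32$ and $D(u,w)\le R\kappa/\Gamma$. Perform Erode$(u,w,4/\kappa)$, and insert $\{u,w\}$ with length $\kappa$.
- **Link$(u,w)$**, for $|x(u)-x(w)|\lesssim\lambda D(u,w)$. Let $\kappa$ be the largest power of two not exceeding $D(u,w)/\Lambda$. If $\kappa\ge n^{-3}$, insert $\{u,w\}$ with length $\kappa$; Lemma 2 shows that $\operatorname{tv}_\kappa(u,w)>1/4$. Otherwise *mark* the pair for merging.
- **Arc$(u,w)$**, for a pair such that $u\in X^*$ implies $w\in X^*$ and $x(w)-x(u)\lesssim\lambda D(u,w)$. Perform Move$\big(\lambda(e_u-e_w)/D(u,w)\big)$. If $x(u)-x(w)<\lambda D(u,w)$ held before the move, also perform Link$(u,w)$ with probability $\lambda/(4\Lambda)$.

A Move changes $x(u)-x(w)$ by at most $\|a\|D(u,w)$. Hence the call of Link within Arc is legitimate, and at all times
$$|x(u)-x(w)|\le\kappa_e/4\quad\text{for every live edge }e=\{u,w\}. \tag{5}$$

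Two potentials are used in the analysis only. The first measures progress:
$$\Pi=\sum_\kappa\sum_u\big(\operatorname{Ent}(W_u)-(8\ln n)\,q_u\big)-(2^{10}\ln n)\,\|x\|_L^2+(\text{number of marks and merges so far}).$$
The second will show that short edges are unlikely to be cut by $X^*$:
$$\Phi=n^2+\sum_{e\text{ live}}\frac{\operatorname{cut}(e)}{\kappa_e}-\langle x,L\mathbf 1_{X^*}\rangle .$$
When Link marks a pair, we also add $\operatorname{cut}(u,w)/\kappa$ to $\Phi$.

**Lemma 4.** *The operations change the potentials as follows, in expectation.*

| Operation | Change of $\Phi$ is at most | Change of $\Pi$ is at least |
|---|---|---|
| Tidy | $0$ | $0$ |
| Move$(a)$ | $a(X^*)$ | $(2^{10}\ln n)\,(2\langle a,x\rangle-\lVert a\rVert^2)$ |
| Erode$(u,w,\mu)$ | $-\mu\operatorname{cut}(u,w)/2$ | $-(16\ln n)\,\mu D(u,w)$ |
| Shortcut | $0$ | $2^{-11}$ |
| Link$(u,w)$ | $4\Lambda\operatorname{cut}(u,w)/D(u,w)$ | $2^{-11}$ |
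| Arc | $0$ | $\lambda^2$ |

PROOF: The row for Move is a direct expansion. By (5), the total contribution of a live edge to $\Phi$, including its term in $L$, lies between $\operatorname{cut}(e)/(2\kappa_e)$ and $2\operatorname{cut}(e)/\kappa_e$.

By (3), a drop raises $\sum_uq_u$ by at most $2$, so it lowers $\Pi$ by at most $16\ln n$. A drop in Tidy also lowers $\|x\|_L^2$ by at least $1/64$, which compensates for this. A reset loses at most $\ln n$ in entropy and gains at least $\ln n$ from $q_u$. This proves the row for Tidy. The row for Erode follows because a path joining a separated pair contains a cut edge.

An insertion raises the total entropy by at least $2^{-10}$ and raises $\|x\|_L^2$ by $(x(u)-x(w))^2/\kappa^2$. The latter quantity is $\lesssim\lambda^2$ in Link. Shortcut will be called only when $x$ is $1/8$-Lipschitz, and then the quantity is at most $(R/\Gamma)^2$. A mark raises $\Pi$ by one. The rows for Link and Shortcut now follow from the choices of $\lambda$ and $\Gamma$.

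The vector $a$ in Arc has $\|a\|\le\lambda$ and $a(X^*)=-\lambda\operatorname{cut}(u,w)/D(u,w)$. This pays for the expected effect of Link on $\Phi$. If $x(u)-x(w)\ge\lambda D(u,w)$, then $2\langle a,x\rangle-\|a\|^2\ge\lambda^2$. Otherwise the move loses $\lesssim\lambda^2$ in $\Pi$, and Link gains $\gtrsim\lambda$ in expectation. $\square$

## 4. Edges from the Base Polyhedron

In this section we assume that Tidy has been performed, that the graph is well linked, and that
$$x(s)-x(u)\ge\lambda D(s,u),\qquad x(u)-x(t)\ge\lambda D(u,t)\qquad(\forall u\in V). \tag{6}$$
Put
$$b=g(x),\qquad h(\psi)=\hat f(x+\psi)-\langle b,x+\psi\rangle,\qquad M=\max_{\psi\in\mathcal T}h(\lambda\psi).$$
The function $h$ is nonnegative, convex, and submodular on $\mathbb R^V$, and $h(0)=0$. It is invariant under adding constants and does not depend on $\alpha$. The vector $g(x+\psi)-b$ is a subgradient of $h$ at $\psi$.

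### 4.1. Finding a direction of large curvature

By *scanning* a vector that orders $s$ first and $t$ last, we mean evaluating the proper prefixes of its order and updating the incumbent by their intersections with $V_0$. Afterwards $\hat f$ is nonnegative at that vector, and it remains so under later updates.

Procedure **Probe** scans $x$ and computes $b$. If $b\ne0$, it puts $v=L^+b/\|b\|$, scans $x-(\lambda/\Lambda_1)v$, and recomputes $b=g(x)$ for the new $\alpha$. Both scans are legitimate by (6), since $v$ is $1$-Lipschitz.

**Lemma 5.** *After Probe we have $\langle b,x\rangle\ge0$ and $(\lambda/\Lambda_1)\|b\|\le2\langle b,x\rangle+M$.*

PROOF: Let $b_0$ be the base computed first; we may assume $b_0\ne0$. Then $b=b_0+\delta(e_s-e_t)$ with $\delta\ge0$. Put $\Delta=\langle b,x\rangle$ and $\lambda_1=\lambda/\Lambda_1$. Since $\langle b_0,x\rangle\ge0$, inequalities (6) and (2) give $\Delta\ge\lambda\delta D(s,t)\ge\lambda\|b-b_0\|$. Hence
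$$\langle b,v\rangle\ge\|b_0\|-\Delta/\lambda\ge\|b\|-2\Delta/\lambda.$$
By Lemma 3, $h(-\lambda_1v)\le M$. Therefore
$$0\le\hat f(x-\lambda_1v)\le\Delta-\lambda_1\langle b,v\rangle+M\le2\Delta-\lambda_1\|b\|+M.\qquad\square$$

So either $b$ is a good vector for Move, or $M$ is large. We approximate $M$ by a threshold greedy method (cf. [4]).

**Lemma 6.** *At cost $\tilde O(n)$ we can find $k$, a vector $\varphi\in\mathcal T_k$, and $0<S_0\lesssim\lambda$ such that $h(S_0\varphi)\ge M/32$ with high probability.*

PROOF: *Reduction to disjoint atoms.* For $C\in\mathcal C_\rho$ put $\theta_C=\chi_C/\sum_{C'\in\mathcal C_\rho}\chi_{C'}$. The denominator is at least one, so the $\theta_C$ sum to $\mathbf 1$ and have Lipschitz constants $\lesssim1/\rho$.

An *atom* is a nonempty set $A=C\cap C'$ with $C\in\mathcal C_\rho$ and $C'\in\mathcal C_{2\rho}$. It carries the vector $\psi_A=\rho\,\theta_C\theta_{C'}\ge0$, which has support $A$ and Lipschitz constant $\lesssim1$. The atoms arising from one pair of partitions are disjoint and form a *group*. There are $\lesssim1$ groups.

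Let $\psi\in\mathcal T_k$ be nonnegative. Put $m_C=\min_C\psi$ and $\psi_\rho=\sum_{C\in\mathcal C_\rho}m_C\theta_C$. At the smallest scale $\psi_\rho=\psi$, and at the largest it is constant. Moreover,
$$\psi_\rho-\psi_{2\rho}=\sum_{C,C'}(m_C-m_{C'})\,\theta_C\theta_{C'}.$$
For intersecting $C,C'$ we have $|m_C-m_{C'}|\le4R\rho/\sqrt k$. This difference vanishes unless $C\cap C'$ lies in the support of $\psi$.

Apply this to the positive and negative parts of an arbitrary $\psi\in\mathcal T_k$, and split the coefficients by sign. For a fixed $\Lambda_2\lesssim1$, we find that $\psi$ is, up to a constant, a convex combination of vectors $\pm\frac12\Lambda_2k^{-1/2}\sum_{A\in O}\psi_A$. Here each $O$ is part of one group and has total size at most $k$.

Therefore, for some choice of $k$, a group, and a sign, the function
$$F(y)=h\Big(\pm\lambda\Lambda_2k^{-1/2}\sum_Ay_A\psi_A\Big)$$
satisfies $F^*:=\max_OF(\frac12\mathbf 1_O)\ge M$. We try all choices, ignoring atoms larger than $k$. Since the supports are disjoint, $F$ is submodular. It is also convex and nonnegative, with $F(0)=0$.

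*One greedy pass.* Given a threshold $\tau$, start from $y=0$ and examine the atoms in turn. Let $d_0,d_1$ be the slopes of $F$ in coordinate $A$ given by the greedy bases at $y$ and at $y+e_A$. If $d_1<\tau|A|$, reject $A$. Otherwise accept it, setting $y_A=3$ if $d_0\ge-d_1$ and $y_A=-1$ if not. By convexity $F$ rises by at least $d_0+2d_1$ or $-d_0$, respectively, and hence by at least $\tau|A|$. Stop when the accepted atoms have total size at least $k$.

Only the elements of $A$ are moved in the list, and only their coordinates of the greedy bases are evaluated. So a pass has cost $\tilde O(n)$.

Suppose that $F^*/2\le\tau k\le F^*$. If the accepted size reaches $k$, then $F(y)\ge F^*/2$. Otherwise split an optimal $O$ into its accepted part $O_1$ and rejected part $O_2$. The positive part $y^+$ of the final vector dominates all earlier vectors. Submodularity thus gives $F(y^++\mathbf 1_{O_2})\le F(y^+)+\tau k$. By submodularity and convexity,
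$$F^*\le F(\tfrac12\mathbf 1_{O_1})+F(\tfrac12\mathbf 1_{O_2})\le F(\tfrac12\mathbf 1_{O_1})+\tfrac12F(y^+)+\tfrac12F(-y^+)+\tfrac12\tau k.$$
Hence one of $F(y^+)$, $F(-y^+)$, $F(\frac12\mathbf 1_{O_1})$ is at least $F^*/4$. In the last case, Proposition 1(iv) shows that a uniformly random set $Q$ of accepted atoms has $F(\frac12\mathbf 1_Q)\ge F^*/32$ with probability at least $1/7$. We keep $y$, $\pm y^+$, and $O(\log n)$ such random vectors as candidates.

*The thresholds.* Let $d^*$ be the largest, over all atoms $A$, of the slope in coordinate $A$ at the point $e_A$. The maximizing atom has $F(2e_A)\ge d^*$, and we keep $2e_A$ as a candidate. Subadditivity gives $F^*\le kd^*$. So it suffices to try $\tau k=d^*,2d^*,4d^*,\dots,kd^*$.

Every candidate has entries in $[-3,3]$ and involves atoms of total size at most $2k$. Its argument of $h$ is therefore $S_0\varphi$ for some $\varphi\in\mathcal T_{\min\{2k,n\}}$ and a fixed $S_0\lesssim\lambda$. We evaluate all candidates and return the best. $\square$

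Put $\bar h(S)=h(S\varphi)+h(-S\varphi)$, which is nondecreasing for $S\ge0$, and let $\eta=1/(32\log n)$. The next lemma removes any dependence on the size of the function values. Its backward pass is a thresholded form of the one in [5].

**Lemma 7.** *Suppose that $b\ne0$, that $\lambda\|b\|\lesssim M$, and that Lemma 6 has succeeded. At cost $\tilde O(n)$ we can find either*

(a) *a pair to which Arc applies, or*

(b) *a number $0<S\lesssim\lambda$ such that $K:=\bar h(S)$ satisfies $K\ge M/32$ and $\bar h((1+\eta)S)\le2K$.*

PROOF: If $\bar h(2S_0)\le2n^2\|b\|_1$, then (2) gives $\bar h(2S_0)\le n^8\bar h(S_0)$. Since $(1+\eta)^{8\log n}<2$, some $S=(1+\eta)^iS_0$ with $0\le i<8\log n$ satisfies (b).

Otherwise $h(\psi)>n^2\|b\|_1$ for one of $\psi=\pm2S_0\varphi$. Put $g=g(x+\psi)$. We have $h(\psi)\le\langle g-b,\psi\rangle$, the coordinates of $g-b$ sum to zero, and those of $\psi$ differ by at most one. So some $u$ has
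$$g(u)-b(u)>n\|b\|_1. \tag{7}$$

The submodular function $f_b(X)=f(X)-b(X)$ is nonnegative and vanishes on every prefix $P$ of the order of $x$. By (1), $f_b(X^*\cup P)\le f_b(X^*)\le\|b\|_1$. Start with $Y=V$ and examine the elements $w\ne u$ from last to first. Delete $w$ from $Y$ if $f_b(Y-w)\le f_b(Y)+\|b\|_1$. At the end $f_b(Y)\le n\|b\|_1$.

We claim that $u\in X^*$ implies $Y\subseteq X^*$. If not, let $w$ be the first examined element that is kept and lies outside $X^*$. Let $P$ be its set of predecessors. When $w$ is examined, $Y-w\subseteq X^*\cup P$. Hence
$$f_b((X^*\cup P)+w)\le f_b(X^*\cup P)+f_b(Y)-f_b(Y-w)<0,$$
a contradiction.

If all of $Y-u$ preceded $u$ in the order of $x+\psi$, submodularity would give $g(u)-b(u)\le f_b(Y)$, contrary to (7). So some $w\in Y-u$ follows $u$ in that order. Then $x(w)-x(u)\le\psi(u)-\psi(w)\le2S_0D(u,w)$, and $(u,w)$ satisfies (a). $\square$

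### 4.2. A random perturbation

Assume now that we are in case (b). Let $U$ be the support of $\varphi$, and put $\bar\varphi=\sqrt k\,\varphi$, which is $1$-Lipschitz. For each power of two $d\in[n^{-8},1]$ and each $j\in\{0,\dots,15\}$ define the *wave*
$$\Psi_{d,j}(u)=\min\Big\{1,\ \max\big\{0,\ 4-\operatorname{dist}\big(\bar\varphi(u)/d-j,\ 16\mathbb Z\big)\big\}\Big\}.$$
It is $1/d$-Lipschitz and constant outside $U$.

Let $\nu=100\log n$, and let $\pi$ be the density on $[-1,1]$ proportional to $(1-\gamma^2)^\nu$. This is the law of the median of $2\nu+1$ uniform variables. Take independent variables $\zeta_0,\zeta_{d,j}$ uniform on $[-1,1]$ and $\gamma_C,\gamma_u$ with density $\pi$. Put $z=x+\zeta_0S\varphi+\xi$, where
$$\xi=\sigma\Big(\sum_{d,j}\zeta_{d,j}\,d\,\Psi_{d,j}+\sum_\rho\sum_{C\in\mathcal C_\rho,\ C\subseteq U}\gamma_C\,\rho\,\chi_C+n^{-4}\sum_{u\in V}\gamma_ue_u\Big),\qquad\sigma=\frac{\lambda}{\Lambda_3\sqrt k}.$$
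The first two sums have Lipschitz constant $\lesssim1$ and are constant outside $U$. The third term lies in $\mathcal T_n$. We can therefore fix $\Lambda_3\lesssim1$ so that $\xi\in(\eta\lambda/4)\mathcal T$ for all values of the coefficients.

The map $g$ is piecewise constant. When $u$ overtakes $w$ directly below a set $P$, it jumps by $c_{uw}(e_u-e_w)$, where
$$c_{uw}=f(P+u)+f(P+w)-f(P)-f(P+u+w)\ge0$$
is the *exchange capacity*. The variables $\gamma_u$ give $z$ a continuously differentiable density on $\mathbb R^V$. Let $H_{uw}$ be the integral of $c_{uw}$ against this density over the hyperplane $y(u)=y(w)$, parametrized by omitting $y(w)$. Let $H$ be the Laplacian with weights $H_{uw}$. It is used only in the analysis. Fubini's theorem gives the following two facts.

**(H1)** Let $\zeta\psi$ be a term of $z$ with a uniform coefficient, and obtain $z^\pm$ by setting $\zeta=\pm1$. Take $c_{uw}$ at the crossing of $u$ and $w$ on the segment from $z^-$ to $z^+$, and take $0$ if they do not cross. Its expectation is $2|\psi(u)-\psi(w)|H_{uw}$. In particular, $\mathbb E[g(z^+)-g(z^-)]=2H\psi$.

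**(H2)** The derivative of $\mathbb E\,g(z+\tau\psi)$ at $\tau=0$ is $H\psi$. If $\gamma\psi$ is a term of $z$ whose coefficient has density $\pi$, integration by parts gives $H\psi=\mathbb E[r(\gamma)g(z)]$, where $r=-\pi'/\pi$.

**Lemma 8.** *For all values of the coefficients in $[-1,1]$,*
$$\max_{\psi\in\mathcal T}\langle g(z)-b,\psi\rangle\lesssim K/\lambda,\qquad\|g(z)\|\lesssim K/\lambda,\qquad-\langle g(z),x\rangle\lesssim K. \tag{8}$$
*Moreover, summing over the pairs with $|\bar\varphi(u)-\bar\varphi(w)|\ge5n^{-8}$,*
$$\sum H_{uw}\,(\bar\varphi(u)-\bar\varphi(w))^2\gtrsim kK/\lambda^2. \tag{9}$$

PROOF: For $\psi\in(\eta\lambda/4)\mathcal T$, the vector $z-x+\psi$ is a convex combination of $(1+\eta)\zeta_0S\varphi$ and a vector of $\lambda\mathcal T$. Hence
$$\langle g(z)-b,\psi\rangle\le h(z-x+\psi)\le2K+M\le34K.$$
This is the first bound. The second follows from Lemma 3 and $\lambda\|b\|\lesssim M$. The third follows from $z-x\in(S+\lambda)\mathcal T$ and
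$$\langle g(z),x\rangle=\langle b,x\rangle+h(z-x)-\langle g(z)-b,z-x\rangle .$$

We have $\mathbb E\xi=0$ and $h(\xi)\le\eta M/4\le K/4$. By (H1), convexity, and Jensen's inequality,
$$2S^2\langle\varphi,H\varphi\rangle\ge\mathbb E\big[h(S\varphi+\xi)+h(-S\varphi+\xi)-2h(\xi)\big]\ge K/2.$$
Thus $\langle\bar\varphi,H\bar\varphi\rangle\ge kK/(4S^2)$. By (2) and (8), $\|g(z)\|_1\le n^6K$. Applying (H2) to the coefficients $\gamma_u$, with $1/\sigma\le n^2$ and $\mathbb E|r|=2\pi(0)\le n$, we get $\operatorname{tr}H\le n^{14}K$. The omitted pairs therefore contribute at most $25K/n^2$, which proves (9). $\square$

### 4.3. Sampling an edge

A *type* consists of a wave $\Psi=\Psi_{d,j}$ and one of the partitions at scale $\rho=d/\Gamma$. There are $\lesssim1$ types. Given a type, let $\mathcal A$ be the family of clusters $C$ of its partition with
$$C\subseteq U,\qquad\operatorname{dist}\big(\bar\varphi(o_C)/d-j,\ 16\mathbb Z\big)\le1.$$
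Then $|\mathcal A|\le k$. Put $\chi=\sum_{C\in\mathcal A}\chi_C$, write $o(u)=o_C$ for $u\in C\in\mathcal A$, and define for ordered pairs
$$\omega(u,w)=\chi(u)\,(1-\Psi(w))\,H_{uw}.$$
Since $R\rho\le d/4$, we have $\Psi=1$ on every cluster of $\mathcal A$, and
$$\omega(u,w)>0\ \Longrightarrow\ D(u,w)\ge|\bar\varphi(u)-\bar\varphi(w)|\ge d. \tag{10}$$

Obtain $z^\pm$ from $z$ by setting $\zeta_{d,j}=\pm1$. Put $B(y)=f(X^*)-g(y)(X^*)$. By (1),
$$0\le B(y)\le-g(y)(X^*). \tag{11}$$

The next lemma says that a pair drawn according to $\omega$ is rarely cut by $X^*$, unless $X^*$ also splits the much smaller cluster of $u$ or the nearby greedy bases have slack at $X^*$.

**Lemma 9.** *For every type,*
$$\frac{\sigma\rho}{\sqrt k}\sum_{u,w}\omega(u,w)\big(\operatorname{cut}(u,w)-2\operatorname{cut}(u,o(u))\big)\ \lesssim\ \mathbb E\big[B(z)+B(z^+)+B(z^-)\big]+K/n.$$

PROOF: We compare $f$ with the direct sum of its restriction to $X^*$ and its contraction by $X^*$:
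$$f^\circ(X)=f(X\cap X^*)+f(X\cup X^*)-f(X^*).$$
Define $g^\circ$ and $H^\circ$ from $f^\circ$, using the same $z$. Then $H^\circ_{uw}=0$ whenever $\operatorname{cut}(u,w)=1$.

Put $\delta=g-g^\circ$. By submodularity, $\delta(y)$ is nonpositive on $X^*$ and nonnegative elsewhere. Its sum over $X^*$ is $-B(y)$, and its total sum is zero. Hence
$$\|\delta(y)\|_1=2B(y). \tag{12}$$

For $C\in\mathcal A$, let $Y_C$ be whichever of $X^*$ and $V\setminus X^*$ does not contain $o_C$. Using $\Psi=1$ on $C$, define
$$F_C=\sum_{u\in V}\sum_{w\in Y_C}\chi_C(u)(1-\Psi(w))H_{uw}=-\sum_{w\in Y_C}(1-\Psi(w))\,(H\chi_C)(w),$$
$$N_C=\sum_{u\in Y_C}\sum_{w\in V}\chi_C(u)(1-\Psi(w))H_{uw}=\sum_{u\in Y_C}\chi_C(u)\,(H\Psi)(u).$$
Since $\operatorname{cut}(u,w)\le\operatorname{cut}(o_C,w)+\operatorname{cut}(o_C,u)$, the sum in the lemma is at most $\sum_C(F_C-N_C)$.

If $H$ is replaced by $H^\circ$, both $F_C$ and $N_C$ become the same sum over $u,w\in Y_C$. We may therefore replace $H$ by $H-H^\circ$ in $F_C-N_C$. Applying (H2) and (H1) to both $f$ and $f^\circ$ gives
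$$(H-H^\circ)\chi_C=\frac{\mathbb E[r(\gamma_C)\,\delta(z)]}{\sigma\rho},\qquad(H-H^\circ)\Psi=\frac{\mathbb E[\delta(z^+)-\delta(z^-)]}{2\sigma d}.$$
The clusters of $\mathcal A$ are disjoint and $\rho\le d$. So (12) yields
$$\sigma\rho\sum_C(F_C-N_C)\le\sum_w\mathbb E\big[\delta(z)(w)\,\Sigma_w\big]+\mathbb E\big[B(z^+)+B(z^-)\big], \tag{13}$$
where $\Sigma_w=\sum_{C\in\mathcal A}\beta_{wC}\,r(\gamma_C)$ for deterministic coefficients with $|\beta_{wC}|\le1$.

The function $r(\gamma)=2\nu\gamma/(1-\gamma^2)$ is odd, and its absolute value is at most $2\nu$ for $|\gamma|\le1/2$. Also
$$\mathbb E\big[\,|r(\gamma)|\cdot[\,|\gamma|>1/2\,]\,\big]=2\pi(1/2)\le n^{-40}.$$
By Hoeffding's inequality, the terms of $\Sigma_w$ with $|\gamma_C|\le1/2$ have a sum of absolute value at most $\Theta=2\nu\sqrt{2k\nu}$, except with probability $2e^{-\nu}$. That sum is always at most $2\nu k$ in absolute value. Consequently $\mathbb E\max\{0,|\Sigma_w|-\Theta\}\le n^{-30}$.

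By (11) and the proof of Lemma 8, $B(z)\le n^6K$ always. The first term on the right of (13) is therefore at most $2\Theta\,\mathbb EB(z)+K/n$. Since $\Theta\lesssim\sqrt k$, the lemma follows. $\square$

An element $u$ with $\chi(u)>0$ has the largest possible value of $\Psi$, so nobody overtakes it between $z^-$ and $z^+$. Thus $g(z^+)(u)-g(z^-)(u)$ is the sum of the capacities $c_{uw}$ at its crossings. The following procedure uses a number $\Lambda_4\lesssim1$ that is fixed in the next proof.

**Procedure Sample.**

1. Draw a type uniformly, draw $z$, and put $m=\langle\chi,g(z^+)-g(z^-)\rangle\ge0$.
2. Perform Move$(a)$ with $a=(\lambda^2/K)\big(g(z)+g(z^+)+g(z^-)\big)$.
3. With probability $p=\lambda^2m\rho/(\Lambda_4K\sqrt k)$ do the following. Draw a crossing $(u,w)$ with probability $\chi(u)c_{uw}/m$. Then perform Erode$(u,o(u),16\Lambda/d)$ and Link$(u,w)$.

**Lemma 10.** *Sample has cost $\tilde O(n)$, and its calls are legitimate. In expectation it raises $\Phi$ by at most $1/n$ and raises $\Pi$ by at least $\lambda^2$. It always raises $\|x\|_L^2$ by $\lesssim\lambda^2$.*

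PROOF: *Implementation.* We draw $u$ from the two greedy bases. We then find all its capacities by removing the overtaken elements from its predecessors in order of crossing. This has cost $\tilde O(n)$.

By (8), $\|a\|\lesssim\lambda$, and the move raises $\|x\|_L^2$ by $\lesssim\lambda^2$. Since $\rho\chi/(2\sqrt k)\in\mathcal T_k$, (8) also gives $p\lesssim\lambda$, so $p\le1$. At a crossing, the coordinates of $u$ and $w$ agree, and the perturbation of $x$ has Lipschitz constant $\lesssim\lambda$. Hence $|x(u)-x(w)|\lesssim\lambda D(u,w)$ both before and after the move, as Link requires. Finally $D(u,o(u))\le Rd/\Gamma$. So Erode is legitimate and loses at most $2^{-12}$ in $\Pi$ in expectation.

By (H1), given the type, step 3 is carried out with the pair $(u,w)$ with probability
$$\frac{\lambda^2}{K}\cdot\frac{2d}{\Lambda_4}\cdot\frac{\sigma\rho}{\sqrt k}\cdot\omega(u,w). \tag{14}$$

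*The potential $\Phi$.* By Lemma 4 and (10), step 3 with the pair $(u,w)$ changes $\Phi$ in expectation by at most
$$(4\Lambda/d)\big(\operatorname{cut}(u,w)-2\operatorname{cut}(u,o(u))\big).$$
Let $\Lambda_4$ be $8\Lambda$ times the factor hidden in Lemma 9. By (14), the expected change in step 3 is at most
$$(\lambda^2/K)\,\mathbb E\big[B(z)+B(z^+)+B(z^-)\big]+1/n.$$
By (11), the move cancels the first term.

*The potential $\Pi$.* Consider a pair occurring in (9), named so that $|\bar\varphi(u)|\ge|\bar\varphi(w)|$. Choose $d$ with $5d\le|\bar\varphi(u)-\bar\varphi(w)|<10d$. Choose $j$ congruent modulo $16$ to an integer nearest to $\bar\varphi(u)/d$. Then $\Psi_{d,j}(w)=0$.

Take a cluster $C$ at scale $\rho=d/\Gamma$ that contains the ball of radius $\rho$ around $u$. Since $|\bar\varphi(u)|\ge5d/2$ and $R\rho\le d/4$, this cluster belongs to $\mathcal A$ for the corresponding type. For that type $\omega(u,w)=H_{uw}$.

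It follows from (9) that the average of $d^2\sum_{u,w}\omega(u,w)$ over the types is $\gtrsim kK/\lambda^2$. By (14) and $\sigma\gtrsim\lambda/\sqrt k$, step 3 is carried out with probability $\gtrsim\lambda$. When it is, it gains at least $2^{-12}$ in $\Pi$ in expectation. The move loses only $\lesssim\lambda^2$. $\square$

## 5. Submodular Function Minimization

The potential $\Pi$ never exceeds $\Pi_{\max}=(3\log n+1)\,n\ln n+2n$. Put $T=\lceil10\,\Pi_{\max}/\lambda^4\rceil=\tilde O(n)$.

---

**Algorithm SparseSFM$(f_0)$**

**Input:** a submodular function $f_0:2^{V_0}\to\mathbb R$ with $f_0(\emptyset)=0$.

**Output:** a set $Z\subseteq V_0$.

**(0)** Start with $x=0$, $Z=\emptyset$, and the ground edges only. Repeat at most $T$ times: perform Tidy, and then the first of Steps (1)–(6) whose condition holds. At the end return $Z$.

**(1)** Suppose that a pair $(u,w)$ is marked. Put $a_0=(e_u-e_w)/\|e_u-e_w\|$, and let $\tau$ be the point of $[-\frac18,\frac18]$ nearest to $\langle a_0,x\rangle$. Perform Move$(\tau a_0)$. If now $x(u)=x(w)$, merge $u$ and $w$ and remove the mark.

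**(2)** If $|x(u)-x(t)|>1/8$ for some $u$, perform Move$(\pm\frac18(e_u-e_t))$ with the sign of $x(u)-x(t)$.

**(3)** Construct the covers and test (4). If the test returns a pair $(u,o_C)$ with $C\in\mathcal C_\rho$, perform Shortcut$(u,o_C,\Gamma\rho)$.

**(4)** If one of the inequalities (6) fails, perform Arc$(u,s)$ or Arc$(t,u)$, respectively.

**(5)** Perform Probe. If $b=0$, return $Z$. If $\langle b,x\rangle\ge\lambda^2\|b\|$, perform Move$(\lambda^2b/\|b\|)$.

**(6)** Apply Lemmas 6 and 7. Perform Arc in case (a) and Sample in case (b).

---

A run is abandoned, returning its incumbent, if it merges $s$ with $t$, meets an undefined operation, or exceeds the resource bounds below.

**Theorem 11.** *In the model of Section 2, for every real-valued submodular function, SparseSFM returns a minimizer with probability at least $3/4$. It uses $\tilde O(n^2)$ evaluations, $\tilde O(n^2)$ further operations, and memory for $\tilde O(n)$ numbers. The best result of $O(\log n)$ independent runs is a minimizer with high probability.*

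PROOF: Call a mark *wrong* if $X^*$ separates the marked pair. We follow the run until it returns, makes a wrong mark, or obtains an incorrect answer from the test of (4) or from Lemma 6. An incorrect answer occurs with total probability at most $1/n$. Up to the stopping time $X^*$ is a union of classes.

*The steps are legitimate.* When Step (3) is reached, $x$ is $1/8$-Lipschitz, as assumed in Lemma 4. The implications used in Step (4) hold because $s\in X^*$ and $t\notin X^*$. When Step (5) is reached, the assumptions of Section 4 hold. When Step (6) is reached, we have $b\neq0$ and $\langle b,x\rangle<\lambda^2\|b\|$. Lemma 5 then gives $\lambda\|b\|\lesssim M$, as Lemma 7 requires.

*The effect of one iteration.* We claim that every completed iteration raises $\Pi$ by at least $\lambda^4$ and $\Phi$ by at most $1$, in conditional expectation. For Steps (3), (4), and (6) this follows from Lemmas 4 and 10. The other cases are as follows.

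- In Step (1), $a_0(X^*)=0$ and $\|x\|_L^2$ falls by at least $\tau^2$. Either $|\tau|=1/8$ or a merge occurs.
- In Step (2), $\Phi$ rises by at most $1/8$, and $\|x\|_L^2$ falls by at least $1/64$.
- In Step (5), $b(X^*)\le0$ by (1), and $\|x\|_L^2$ falls by at least $\lambda^4$.

*Termination.* Initially $\Pi=0$. By optional stopping, the expected number of completed iterations is at most $\Pi_{\max}/\lambda^4$. So all $T$ iterations are completed with probability at most $1/10$.

*Correctness.* No iteration raises $\|x\|_L^2$ by more than one. The ground edges therefore contribute at least $-\sqrt{nT}\ge-n^2$ to $\Phi$. By (5), each live edge contributes a nonnegative amount. Thus $\Phi\ge0$ throughout, and a wrong mark makes $\Phi\ge n^3$.

Initially $\Phi=n^2$, so its expected value at the stopping time is at most $n^2+T\le2n^2$. Hence a wrong mark occurs with probability at most $2/n$.

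In all remaining cases the run returns in Step (5) with $b=0$. Then $f(X^*)\ge b(X^*)=0$, that is, $\min f_0\ge f_0(Z)$. So $Z$ is a minimizer.

*Approximate solutions.* We solve each Laplacian system to relative error $n^{-20}$ by Proposition 1(i). Since the condition number is polynomial in $n$, the accuracy can be verified from the residual. Repeating unsuccessful attempts takes $\tilde O(n)$ time with high probability.

In Step (1) we merge when $\tau$ was not truncated, after making the two nearly equal coordinates equal. Each computed move is then an exact Move whose vector differs from the intended one by at most $n^{-15}$ in norm. By (2) and $\|x\|_L\le n$, this changes the potentials by at most $n^{-10}$. The estimates above have room for such errors. In Lemma 5 the errors affect only the constants. Adding the failure probabilities leaves a success probability of at least $3/4$.

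*Resources.* At most $T$ edges are inserted. By (3), the number of resets is at most $16$ times the number of drops. So the graph and all the lists have size $\tilde O(n)$. Each iteration has cost $\tilde O(n)$, and its working data are discarded afterwards. There are at most $T=\tilde O(n)$ iterations. $\square$

In particular, the membership problem $\mathbf 0\in\mathrm B(f_0)$ of [12] is solved with high probability within the same bounds. When $f_0(V_0)=0$, the answer is affirmative exactly when the minimum is zero, and otherwise a minimizer gives a most violated inequality.

## 6. Concluding Remarks

If every queried set has to be written out in full, the running time becomes $\tilde O(n^2\mathrm{EO}+n^3)$, still with memory for $\tilde O(n)$ numbers. The powers of $\log n$ are large, and we have not tried to reduce them. We count operations on real numbers and make no claim about bit complexity.

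As in [12], no dual certificate is produced. The final zero base certifies optimality only among unions of classes, and the merges are correct only with high probability. We do not know whether the bounds of Theorem 11 can be attained by a Las Vegas or a deterministic algorithm.

## References

[1] D. S. Atkinson and P. M. Vaidya: A cutting plane algorithm for convex programming that uses analytic centers. *Mathematical Programming* **69** (1995) 1–43.

[2] B. Axelrod, Y. P. Liu, and A. Sidford: Near-optimal approximate discrete and continuous submodular function minimization. *Proceedings of SODA* (2020); arXiv:1909.00171.

[3] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, and A. Vladu: Decomposable submodular function minimization via maximum flow. *Proceedings of ICML* (2021).

[4] A. Badanidiyuru and J. Vondrák: Fast algorithms for maximizing submodular functions. *Proceedings of SODA* (2014).

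[5] R. E. Bixby, W. H. Cunningham, and D. M. Topkis: The partial order of a polymatroid extreme point. *Mathematics of Operations Research* **10** (1985) 367–378.

[6] D. Chakrabarty, Y. T. Lee, A. Sidford, and S. C.-W. Wong: Subquadratic submodular function minimization. *Proceedings of STOC* (2017); arXiv:1610.09800.

[7] S. Chubanov: A polynomial algorithm for linear feasibility problems given by separation oracles. *Optimization Online* (2017).

[8] D. Dadush, L. A. Végh, and G. Zambelli: Geometric rescaling algorithms for submodular function minimization. *Proceedings of SODA* (2018) 832–848.

[9] A. Ene and H. L. Nguyen: A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403 (2026).

[10] U. Feige, V. S. Mirrokni, and J. Vondrák: Maximizing non-monotone submodular functions. *SIAM Journal on Computing* **40** (2011) 1133–1153.

[11] S. Fujishige: *Submodular Functions and Optimization*, Second Edition (Elsevier, 2005).

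[12] S. Fujishige: A note on submodular function minimization by Chubanov's LP algorithm. *Discrete Optimization* **33** (2019) 140–145.

[13] P. Hajłasz: Sobolev spaces on an arbitrary metric space. *Potential Analysis* **5** (1996) 403–415.

[14] P. Indyk: Stable distributions, pseudorandom generators, embeddings, and data stream computation. *Journal of the ACM* **53** (2006) 307–323.

[15] S. Iwata, L. Fleischer, and S. Fujishige: A combinatorial strongly polynomial algorithm for minimizing submodular functions. *Journal of the ACM* **48** (2001) 761–777.

[16] H. Jiang, Y. T. Lee, Z. Song, and L. Zhang: Convex minimization with integer minima in $\tilde O(n^4)$ time. *Proceedings of SODA* (2024).

[17] R. Khandekar, S. Khot, L. Orecchia, and N. K. Vishnoi: On a cut-matching game for the sparsest cut problem. Technical report, University of California, Berkeley (2007).

[18] R. Khandekar, S. Rao, and U. Vazirani: Graph partitioning using single commodity flows. *Journal of the ACM* **56** (2009), Article 19.

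[19] Y. T. Lee, A. Sidford, and S. C.-W. Wong: A faster cutting plane method and its implications for combinatorial and convex optimization. *Proceedings of FOCS* (2015) 1049–1065.

[20] G. L. Miller, R. Peng, A. Vladu, and S. C. Xu: Improved parallel algorithms for spanners and hopsets. *Proceedings of SPAA* (2015); arXiv:1309.3545.

[21] A. Schrijver: A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Ser. B* **80** (2000) 346–355.

[22] D. A. Spielman and S.-H. Teng: Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM Journal on Matrix Analysis and Applications* **35** (2014) 835–885.
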